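# THE WIDTH OF THE CRITICAL WINDOW FOR ESTIMATING JOINT DISTRIBUTIONS OF QUITE WEAK BERNOULLI RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

Consider a stationary finite-valued random field on $\mathbf Z^d$, $d\ge2$, with entropy $H>0$, and let $\kappa=\lfloor(\log n^d/H)^{1/d}\rfloor$. Steif showed that if the field is quite weak Bernoulli with summable rate, then block frequencies in a cube of side $n$ estimate the law of a cube of side $k$ in total variation when $k\le(1-\varepsilon)\kappa$, and fail to do so when $k\ge(1+\varepsilon)\kappa$. We determine how far this gap can be closed. Under the same hypothesis, the transition occurs within $o(\kappa^{1/(d+1)})$ of $\kappa$. Under an exponential rate, it occurs within $\kappa^\delta$ of $\kappa$ for every $\delta>0$. Binary examples show that neither bound can be improved. In particular, for any prescribed subpolynomial width and any prescribed mixing rate, however fast, there is a field whose error tends to $1/2$ throughout a window of that width along a sequence of sample sizes. For mixing rate $o(n^{-a})$ with $0<a<d/(d-1)$, the sharp exponent of the window is $d^2/(d+a)-(d-1)$.

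## 1. Introduction.

Suppose that a stationary random field is observed on a cube of side $n$, and that its law on a cube of side $k$ is estimated by the frequencies of the patterns in the sample. A typical pattern has probability about $e^{-Hk^d}$ and the sample contains about $n^d$ patterns. One therefore expects the method to break down when $k$ is near $\kappa$.

Marton and Shields [7] confirmed this for weak Bernoulli processes in one dimension. Steif [11] did so in all dimensions for fields which are quite weak Bernoulli with summable rate (QWBS). This class contains the fields with exponential rate (QWBE) introduced by Burton and Steif [2], among them the plus state of the Ising model at many parameter values. These theorems leave undecided a range of $k$ whose width is an arbitrarily small fixed multiple of $\kappa$.

The mixing conditions in question only compare regions separated by a corridor which takes up a fixed fraction of the volume. One might then suspect that nothing more can be said. On the other hand, independent fields suggest that fast mixing should give a window of bounded width when $d\ge2$. Both guesses are wrong. The following table gives, for $d\ge2$ and $H>0$, the worst-case width of the window and the quantity which may replace the constant $\varepsilon$ in Steif's condition $k^d\le(\log n^d)/(H+\varepsilon)$. Here $c$ and $\delta$ are arbitrary positive constants.

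| Mixing rate | Width of the window in $k$ | Replacement for $\varepsilon$ |
|---|---|---|
| $o(n^{-a})$, $0<a<d/(d-1)$ | $o(\kappa^{d^2/(d+a)-(d-1)})$ | $c(\log n)^{-a/(d+a)}$ |
| summable | $o(\kappa^{1/(d+1)})$ | $c(\log n)^{-1/(d+1)}$ |
| exponential, or any faster positive rate | $\kappa^{o(1)}$ | $(\log n)^{-1/d+\delta}$ |

We prove an upper bound and a matching example for each row. Thus the summable and exponential hypotheses, which give the same theorem in [11], differ at second order.

The main example is the one for the last row. Its dependence comes from hidden parity checks. They are numerous enough to change the information in a cube by much more than its surface area, yet they create no dependence across a corridor. To obtain them we construct linear spaces of polynomially large dimension in which the support of every nonzero word is a discrete Cantor set of large thickness, in the sense of Newhouse [8].

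We mention the closest related work. Fluctuations of the information $-\log\mu_k$ have been studied under assumptions which control conditional probabilities, for instance by Ibragimov [5] in one dimension and by Chazottes, Collet and Redig [3] for Gibbs measures. Surface-order entropy was studied by Föllmer and Ort [4]. Wolf, Verstraete, Hastings and Cirac [12] derived an area law for mutual information from its decay across corridors of bounded width. Our Lemma 3.1 starts from the same chain rule but uses only corridors of proportional width. We know of no earlier bound on the window under the hypotheses of [11] beyond the one proved there. Our examples are not claimed to be Markov, and we do not address the question about Markov fields raised in [11].

## 2. Definitions and statements of results.

Throughout, $d\ge2$, logarithms are natural and distances are in the supremum norm. Let $X=\{X_v\}_{v\in\mathbf Z^d}$ be a stationary ergodic field with values in a finite set $A$, with law $\mu$ and entropy $H$. Put $B_k=\{1,\dots,k\}^d$ and $\Lambda_n=\{-n,\dots,n\}^d$.

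Let $\mu_k$ be the law of $X_{B_k}$. For $k\le n$, let $\hat\mu^n_k$ be the empirical distribution of the patterns $X_{v+B_k}$ over all $v$ with $v+B_k\subseteq B_n$. With $\|P-P'\|=\sup_E|P(E)-P'(E)|$, set
$$\operatorname{err}(n,k)=\|\hat\mu^n_k-\mu_k\|.$$
As in [11], a nondecreasing sequence $\{k(n)\}$ is *admissible* if $\operatorname{err}(n,k(n))\to0$ a.s. When $H>0$, we write
$$\kappa=\kappa(n)=\big\lfloor(\log n^d/H)^{1/d}\big\rfloor .$$

For disjoint $S,U\subseteq\mathbf Z^d$ and $0<\alpha<1$, let
$$\beta(S,U)=\big\|\mu|_{S\cup U}-\mu|_S\times\mu|_U\big\|,\qquad q_{\alpha,n}=\beta\big(\Lambda_{\lfloor(1-\alpha)n\rfloor},\,\mathbf Z^d\setminus\Lambda_n\big).$$

**DEFINITION 2.1.** The field is *QWBS* if $\sum_nq_{\alpha,n}<\infty$ for every $\alpha$, and *QWBE* if $q_{\alpha,n}$ decays exponentially in $n$ for every $\alpha$. For $a>0$, it has *rate $a$* if $q_{\alpha,n}=o(n^{-a})$ for every $\alpha$.

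A QWBE field has every rate. A QWBS field has rate 1, since $q_{\alpha,n}\le q_{\alpha/2,m}$ whenever $(1-\alpha/2)n\le m\le n$, and we can sum over these $m$. Define
$$\theta(a)=\frac{d^2}{d+a}-(d-1).$$
This lies in $(0,1)$ when $0<a<d/(d-1)$. It tends to 0 as $a\uparrow d/(d-1)$, and $\theta(1)=1/(d+1)$.

**THEOREM 2.2.** *Let $\mu$ have positive entropy and rate $a$, where $0<a<d/(d-1)$, and let $\theta=\theta(a)$. Then for every $\varepsilon>0$, almost surely,*
$$\max_{k\le\kappa-\varepsilon\kappa^\theta}\operatorname{err}(n,k)\to0\qquad\text{and}\qquad\min_{\kappa+\varepsilon\kappa^\theta\le k\le n}\operatorname{err}(n,k)\to1.\tag{2.1}$$

**COROLLARY 2.3.** *Let $H>0$. If $\mu$ is QWBS, then (2.1) holds with $\theta=1/(d+1)$. If $\mu$ is QWBE, or merely has rate $d/(d-1)$, then (2.1) holds with every $\theta\in(0,1)$.*

We now describe the sense in which these results are optimal.

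**DEFINITION 2.4.** Let $\psi:\mathbf N\to[1,\infty)$. A field of positive entropy has a *plateau of width $\psi$* if there are integers $n_j\to\infty$ such that, with $k_j=\kappa(n_j)$, almost surely
$$\max_{|k-k_j|\le\psi(k_j)}\big|\operatorname{err}(n_j,k)-\tfrac12\big|\to0\qquad\text{and}\qquad\liminf_j\min_{k_j\le k\le n_j}\operatorname{err}(n_j,k)\ge\tfrac12 .$$

For such a field, both halves of (2.1) fail when $\varepsilon\kappa^\theta$ is replaced by $\psi(\kappa)$, and no sequence which is eventually at least $\kappa-\psi(\kappa)$ is admissible. Since the error is asymptotically constant on the plateau, choosing a center other than $\kappa$ cannot make the window narrower than the plateau.

**THEOREM 2.5.** *Let $0<a<d/(d-1)$ and $\psi(k)=o(k^{\theta(a)})$. There is a stationary ergodic binary field of positive entropy and rate $a$ which has a plateau of width $\psi$. If $a=1$, the field can be taken to be QWBS.*

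**THEOREM 2.6.** *Let $\psi(k)=k^{o(1)}$ and let $\{\delta_n\}$ be any sequence of positive numbers. There is a stationary ergodic binary field of positive entropy which has a plateau of width $\psi$ and which satisfies, for each $\alpha$, $q_{\alpha,n}\le\delta_n$ for all large $n$. In particular, the field can be taken to be QWBE.*

The three theorems are proved in the three remaining sections.

## 3. Proof of Theorem 2.2.

For finite $S,U\subseteq\mathbf Z^d$, let $J(S\mid U)$ be minus the logarithm of the conditional probability of the realized value of $X_S$ given $X_U$. Put $J(S)=J(S\mid\emptyset)$. These variables are nonnegative and obey the chain rule. Also $P(J(S\mid U)>|S|\log|A|+t)\le e^{-t}$. Hence, for $1\le p\le2$ and any event $G$,
$$\|J(S\mid U)1_G\|_p\le|S|\log|A|\;P(G)^{1/p}+2.\tag{3.1}$$

We use two more elementary facts. First, for probability measures $P,P'$ on a finite set,
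$$P\big(|\log(P/P')|>1\big)\le3\|P-P'\|,\tag{3.2}$$
as one sees by comparing the two measures on $\{P>eP'\}$ and on $\{P'>eP\}$. Second, if $b\ge2$, $\chi>0$, $0\le K<b^\chi$ and $f\ge0$, then
$$f(k)\le Kf(\lfloor k/b\rfloor)+o(k^\chi)\quad\text{implies}\quad f(k)=o(k^\chi).\tag{3.3}$$
Indeed, $f(k)/k^\chi$ is bounded by induction, and its upper limit is at most $Kb^{-\chi}$ times itself.

Let $\mathcal B_k$ be the family of boxes each of whose sides has $k$ or $k+1$ sites. A box in $\mathcal B_k$ can be cut by a grid into $b^d$ boxes of $\mathcal B_{\lfloor k/b\rfloor}$, which we call its *children*. Let $\beta_c(k)$ be the supremum of $\beta(Q,U)$ over $Q\in\mathcal B_k$ and $U$ at distance at least $ck$ from $Q$. Such a $Q$ lies in a translate of $\Lambda_{\lceil k/2\rceil}$ all of whose sites are within distance 2 of $Q$. Rate $a$ therefore implies
$$\beta_c(k)=o(k^{-a})\qquad\text{for each }c>0 .$$

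The first lemma bounds the information that a box shares with its complement.

**LEMMA 3.1.** *Suppose that $\mu$ has rate $a$, that $1\le p\le2$ and that $a<p$. Let $M_p(k)$ be the supremum of $\|J(Q)-J(Q\mid U)\|_p$ over $Q\in\mathcal B_k$ and finite $U$ disjoint from $Q$. Then $M_p(k)=o(k^{d-a/p})$.*

**PROOF.** Since $a<p$, we can fix $b\ge3$ with $4db^{d-1}<b^{d-a/p}$. Put $\ell=\lfloor k/b\rfloor$. Let $Q_1,Q_2,\dots$ be the children of $Q$ which touch its boundary. There are at most $2db^{d-1}$ of them. Let $S$ be the union of the other children, and let $S_i=S\cup Q_1\cup\dots\cup Q_{i-1}$. Then
$$J(Q)-J(Q\mid U)=Z+\sum_i\big[J(Q_i\mid S_i)-J(Q_i\mid S_i\cup U)\big],$$
where $Z=J(S)-J(S\mid U)$. Each bracket has norm at most $2M_p(\ell)$.

The variable $Z$ is the logarithm of the ratio of the joint law of $(X_S,X_U)$ to the product of its marginals. The set $S$ lies in the box obtained by removing $\ell$ layers from each face of $Q$. By (3.2),
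$$P(|Z|>1)\le3\beta_{1/b}(k-2\ell)=o(k^{-a}).$$
Now (3.1) gives $\|Z\|_p=o(k^{d-a/p})$. Thus $M_p(k)\le4db^{d-1}M_p(\ell)+o(k^{d-a/p})$, and (3.3) applies. $\square$

We record two consequences, valid under the same assumptions. For $Q\in\mathcal B_k$, let $D(Q)=J(Q)-\sum J(Q')$, where the sum is over the children of $Q$ for some fixed $b$. By the chain rule,
$$\|D(Q)\|_p\le b^dM_p(\lfloor k/b\rfloor)=o(k^{d-a/p}).\tag{3.4}$$
Tiling a large cube by translates of $Q$ and using the chain rule in the same way gives
$$0\le EJ(Q)-H|Q|\le M_p(k).\tag{3.5}$$

We will also use the following coupling. Given a grid of $N$ boxes of $\mathcal B_\ell$, divide them into $2^d$ classes according to the parities of their positions. Boxes in one class are at distance at least $\ell$ from each other. Removing one box at a time, we see that the configurations in each class can be coupled with mutually independent copies, so that the total probability of a disagreement is at most $N\beta_1(\ell)$.

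**LEMMA 3.2.** *If $\mu$ has rate $a<2$, then $\sup_{Q\in\mathcal B_k}\|J(Q)-H|Q|\|_2=o(k^{d-a/2})$. In particular, for a finitely dependent field this supremum is $o(k^{d-1+\delta})$ for every $\delta>0$.*

**PROOF.** By (3.5), it suffices to bound the largest standard deviation $s(k)$ of $J(Q)$ for $Q\in\mathcal B_k$. Since $a<d$, we can fix $b$ with $2^db^{d/2}<b^{d-a/2}$. Apply the coupling to the children of $Q$. By (3.1), replacing a child by its copy changes its information by $o(k^{d-a/2})$ in $L^2$. Together with (3.4), this gives
$$s(k)\le2^db^{d/2}s(\lfloor k/b\rfloor)+o(k^{d-a/2}).$$
Now use (3.3). $\square$

The second moment can be dominated by rare events. Typical fluctuations satisfy a better bound.

**PROPOSITION 3.3.** *If $\mu$ has rate $a$, where $0<a<d/(d-1)$, then*
$$\frac{J(B_k)-Hk^d}{k^{d^2/(d+a)}}\to0\quad\text{in probability.}$$

**PROOF.** The assumption on $a$ allows us to choose $p$ with
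$$\max(1,a)<p<1+a/d<2 .$$
Then $d-a/p<d^2/(d+a)$. By (3.5), we may therefore replace $Hk^d$ by $EJ(B_k)$.

Let $\ell=k^{d/(d+a)}$. Bisect the sides of $B_k$ repeatedly, stopping after $G$ steps, where $\ell\le k/2^G<2\ell$. Generation $G-i$ consists of $N_i\le2^{-id}\ell^a$ boxes with sides comparable to $2^i\ell$. For a box $Q$ of this generation, let $Y(Q)=J(Q)-EJ(Q)$ if $i=0$ and $Y(Q)=D(Q)-ED(Q)$ if $i\ge1$. Then $Y(Q)$ is a function of $X_Q$, and
$$J(B_k)-EJ(B_k)=\sum_QY(Q),$$
where the sum runs over all generations.

Apply the coupling to each generation. The total probability of a disagreement is at most $\sum_iN_i\,o(\ell^{-a})=o(1)$. It thus suffices to bound the sums of independent copies over the parity classes.

For $i=0$, Lemma 3.2 shows that each such sum has $L^2$ norm at most $N_0^{1/2}o(\ell^{d-a/2})=o(\ell^d)$. For $i\ge1$, we use the inequality of von Bahr and Esseen [1]: independent centered variables satisfy $E|\sum Y_j|^p\le2\sum E|Y_j|^p$ for $1\le p\le2$. By (3.4), each sum has $L^p$ norm at most
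$$(2N_i)^{1/p}\,o\big((2^i\ell)^{d-a/p}\big)=2^{i(d-(d+a)/p)}\,o(\ell^d),$$
uniformly in $i$. Since $d<(d+a)/p$, these bounds add up to $o(\ell^d)$. Finally, $\ell^d=k^{d^2/(d+a)}$. $\square$

The next lemma passes from information to estimation error. Part (i) is the counting argument of [7] and [11]. Part (ii) follows their strategy of using separated blocks and the ergodic theorem, while keeping track of the loss.

**LEMMA 3.4.** *Let $\mu$ have rate $a$ for some $a>0$, and put $t_n=(d+1)\log\log n$.*

(i) *For every realization and every $k\le n$,*
$$\operatorname{err}(n,k)\ge P\big(J(B_k)>\log n^d+t_n\big)-e^{-t_n}.$$

(ii) *Almost surely, uniformly in $k\le\log n$,*
$$\operatorname{err}(n,k)\le P\big(J(B_k)>\log n^d-t_n\big)+o(1).$$

**PROOF.** Consider the patterns of probability less than $e^{-t_n}n^{-d}$. At most $n^d$ of them occur in the sample, and these have total probability at most $e^{-t_n}$. The others have empirical measure zero. This proves (i).

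For (ii), let $m$ be the power of 2 in $[\log n,2\log n)$. Order $\mathbf Z^d$ lexicographically, and let $\mathcal F_v$ be generated by the configurations on the cubes $v+2mu+B_m$ with $u\prec0$. Put
$$f_m(v)=\|P(X_{v+B_m}\in\cdot\mid\mathcal F_v)-\mu_m\|.$$
We have $Ef_m(0)\le\beta_1(m)$, which is summable over powers of 2. Hence $f_m(0)\to0$ a.s. along these powers.

Let $s=\lfloor n/2m\rfloor-1$ and $W=\{0,\dots,2ms-1\}^d$. Computing the empirical distribution only from $v\in W$ changes it by $o(1)$, uniformly in $k\le\log n$. Apply the ergodic theorem to the supremum of $f_{m'}$ over powers of 2 with $m'\ge M$, and then let $M\to\infty$. This gives
$$|W|^{-1}\sum_{v\in W}f_m(v)\to0\quad\text{a.s.}\tag{3.6}$$

Let $\mathcal T_k$ be the set of patterns of probability at least $e^{t_n}n^{-d}$, so that $|\mathcal T_k|\le n^d/(\log n)^{d+1}$. Fix $G\subseteq\mathcal T_k$ and a residue class modulo $2m$. As $v$ runs in order through the $s^d$ points of $W$ in this class, the variables
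$$1\{X_{v+B_k}\in G\}-P(X_{v+B_k}\in G\mid\mathcal F_v)$$
are martingale differences bounded by 1. By Azuma's inequality, their average is below $-\delta$ with probability at most $e^{-\delta^2s^d/2}$. The probability that this happens for some $k\le\log n$, some $G$ and some class is at most
$$(\log n)(2m)^d\,2^{n^d/(\log n)^{d+1}}e^{-\delta^2s^d/2}.$$
This is summable in $n$, because $s\ge n/(5\log n)$ for large $n$.

By Borel–Cantelli and (3.6), almost surely $\hat\mu^n_k(G)\ge\mu_k(G)-o(1)$ uniformly in $k\le\log n$ and $G\subseteq\mathcal T_k$. Hence $\operatorname{err}(n,k)\le\mu_k(\mathcal T_k^c)+o(1)$, which is (ii). $\square$

**PROOF OF THEOREM 2.2.** Let $k_-=\lfloor\kappa-\varepsilon\kappa^\theta\rfloor$ and $k_+=\lceil\kappa+\varepsilon\kappa^\theta\rceil$. For some $c>0$ and all large $n$, both $\log n^d-Hk_-^d$ and $Hk_+^d-\log n^d$ exceed $c\kappa^{d-1+\theta}=c\kappa^{d^2/(d+a)}$. Also $t_n=O(\log\kappa)$ and $\kappa=o(\log n)$. Since $J(B_k)$ is nondecreasing in $k$, the result follows from Proposition 3.3 and Lemma 3.4. $\square$

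## 4. A general construction and the proof of Theorem 2.5.

Both examples are obtained from independent bits by modifying rare cubes of larger and larger sizes. We place the cubes using Shearer's hard-core measure [10] (see also [9]). We recall the standard proof of its existence.

**LEMMA 4.1.** *Let $R\in\mathbf N$ and $0<z\le\frac14(2R+1)^{-d}$. Call a set separated if its points are at mutual distances greater than $R$. There is a stationary random set $\Gamma\subseteq\mathbf Z^d$ such that, for finite $S$, $P(S\subseteq\Gamma)$ equals $z^{|S|}$ if $S$ is separated and 0 otherwise. The restrictions of $\Gamma$ to two sets at distance greater than $R$ are independent.*

**PROOF.** For finite $U$, let $Z(U)=\sum(-z)^{|S|}$, summed over separated $S\subseteq U$. For $v\in U$,
$$Z(U)=Z(U\setminus\{v\})-zZ\big(U\setminus(v+\Lambda_R)\big).$$
Since $(1-2z)^{(2R+1)^d}\ge1/2$, induction on $|U|$ gives $Z(U)\ge(1-2z)Z(U\setminus\{v\})>0$. By inclusion–exclusion, the formula
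$$P(\Gamma\cap U=S)=z^{|S|}Z\big(U\setminus(S+\Lambda_R)\big),\qquad S\subseteq U\text{ separated},$$
defines consistent laws with the required inclusion probabilities. These probabilities factor over sets at distance greater than $R$, which gives the independence. $\square$

Let $X^0$ consist of independent fair bits. At stage $j\ge1$ we choose a side $L_j$, a margin $g_j\le L_j$ and an intensity $z_j$. We take $\Gamma_j$ from Lemma 4.1 with $R=L_j+g_j$, independently of everything else. The cubes $v+B_{L_j}$, $v\in\Gamma_j$, are called *$j$-cubes*. They are at mutual distances greater than $g_j$ and cover a set of density $p_j=z_jL_j^d$. Let $F^j$ be the set of sites lying in no cube of stage at most $j$.

The field $X^j$ agrees with $X^{j-1}$ outside the $j$-cubes. On a $j$-cube $Q$, it is obtained by a translation invariant rule from $X^{j-1}_Q$, the set $F^{j-1}\cap Q$ and fresh randomness attached to $Q$. Whatever the rule, the following hold.

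- The pair $(X^j,F^j)$ is stationary and finitely dependent.
- Given the cubes, the bits of $X^j$ on $F^j$ are fair, independent, and independent of its other bits.

We will have $\sum p_j\le1/2$, so the entropy $H_j$ of $X^j$ is at least $\frac12\log2$.

Suppose now that the stages before $j$ have been fixed. Write $J$ for the information function of $X^{j-1}$, $h=H_{j-1}$, and $\rho$ for a range of dependence of $(X^{j-1},F^{j-1})$. Consider candidates for stage $j$ indexed by $L\to\infty$, with $g\to\infty$ and $p=zL^d\to0$. Let $J'$ and $H'$ be the information function and entropy of the resulting field. Let $X^*$ be the configuration obtained by applying the rule to $B_L$, and let $J^*$ be minus the logarithm of the probability of its realized value. Finally, put
$$k=\lfloor(z^{-1}\log2)^{1/d}\rfloor .$$

In each example we will find numbers $\Delta=\Delta(L)$ and $\delta>0$ such that, as $L\to\infty$,
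$$E|J(B_L)-J^*-\Delta|=o(\Delta),\qquad k^{d-1+\delta}=O(\Delta),\qquad k^{d-1}\psi(k)=o(\Delta).\tag{4.1}$$
The first condition says that modifying one cube removes about $\Delta$ units of information. The number $\delta$ and all implied constants may depend on $j$ and on the earlier stages.

**LEMMA 4.2.** *Under (4.1), $(J'(B_k)-H'k^d)/\Delta$ converges in distribution to $\log2-\Pi$, where $\Pi$ is Poisson with mean $\log2$.*

**PROOF.** Note that $L=o(k)$. For $m\ge k$, let $\gamma$ be the set of $j$-cubes meeting $B_m$. Let $N$ of them be contained in $B_m$, and let $N_\partial$ be the number of the others. Let $J^\gamma$ be the conditional information of $X^j_{B_m}$ given $\gamma$.

Let $U$ be the set of sites of $B_m$ at distance greater than $\rho$ from every cube of $\gamma$. Given $\gamma$, and once $g>\rho$, the configurations on $U$ and on the individual cubes are mutually independent. This holds both for $X^{j-1}$ and for $X^j$, and these two fields agree on $U$. Only $O(L^{d-1})(N+N_\partial)$ sites of $B_m$ remain. The conditional information of $s$ bits has mean at most $s\log2$, so the chain rule and (4.1) give
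$$E\big[\,|J^\gamma-J(B_m)+N\Delta|\;\big|\;\gamma\,\big]\le N\,o(\Delta)+N_\partial\,O(L^d),\tag{4.2}$$
uniformly in $m$ and $\gamma$.

By Bayes' rule, $J'(B_m)-J^\gamma$ is the information of $\gamma$ minus its conditional information given $X^j_{B_m}$. With $\phi$ the binary entropy function, it follows that
$$E|J'(B_m)-J^\gamma|\le2(m+L)^d\phi(z)=m^d\,o(z\Delta).\tag{4.3}$$
Take expectations, divide by $m^d$ and let $m\to\infty$. Since $EN/m^d\to z$ and $EN_\partial/m^d\to0$, we obtain
$$H'=h-z\Delta+o(z\Delta).$$

Now take $m=k$ and let $L\to\infty$. Then $zk^d\to\log2$ and $EN_\partial\to0$. By Lemma 4.1, the $r$th factorial moment of $N$ tends to $(\log2)^r$, so $N$ converges in distribution to $\Pi$. Lemma 3.2 gives $J(B_k)-hk^d=o(\Delta)$ in $L^2$. Combining these facts with (4.2) and (4.3) proves the lemma. $\square$

We choose $L_j$ successively, each so large that the following hold. The corresponding value $k_j$ exceeds $k_{j-1}$, where $k_0=1$. The law in Lemma 4.2 is within $1/j$ of its limit in the Lévy metric. Finally,
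$$k_j^{d-1}\psi(k_j)\le\Delta_j/j,\qquad p_j\le2^{-j-1}k_{j-1}^{-2d}.$$
We remain free to impose further lower bounds on $L_j$. By Borel–Cantelli, each site is modified finitely often, so the stationary field $X=\lim X^j$ exists.

**LEMMA 4.3.** *If the field $X$ has rate $a$ for some $a>0$, and $\psi(k)=o(k)$, then $X$ is ergodic, has positive entropy and has a plateau of width $\psi$.*

**PROOF.** The rate assumption implies mixing and hence ergodicity. At any given site, $X$ and $X^j$ differ with probability at most $k_j^{-2d}$. Therefore
$$|H-H_j|\le\phi(k_j^{-2d})=o(k_j^{-d}),$$
and in particular $H\ge\frac12\log2$. The two fields also agree on $B_{k_j}$ with probability tending to 1. With $J$ now referring to $X$, (3.2) shows that $(J(B_{k_j})-Hk_j^d)/\Delta_j$ converges in distribution to $\log2-\Pi$.

Let $k_j^\pm=k_j\pm\lfloor\psi(k_j)\rfloor$. Then
$$E\big[J(B_{k_j^+})-J(B_{k_j^-})\big]=O\big(k_j^{d-1}\psi(k_j)\big)=o(\Delta_j).$$
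Put $n_j=\lceil\exp(Hk_j^d/d)\rceil$. For large $j$ we have $\kappa(n_j)=k_j$, and also $\log n_j^d=Hk_j^d+o(1)$ and $t_{n_j}=o(\Delta_j)$. Thus both variables $(J(B_{k_j^\pm})-\log n_j^d)/\Delta_j$ converge in distribution to $\log2-\Pi$. This limit has no atom at 0 and is positive with probability $P(\Pi=0)=1/2$. Lemma 3.4 and the monotonicity of $J(B_k)$ give both assertions of Definition 2.4. $\square$

To check mixing, we use the following observation. If $X$ is coupled with a field $\tilde X$ whose restrictions to $S$ and $U$ are independent, then
$$\beta(S,U)\le3P(X\ne\tilde X).\tag{4.4}$$

The first example uses rare large grains, a familiar source of non-Gaussian fluctuations (see [6]).

**PROOF OF THEOREM 2.5.** At stage $j$, take $g=L$ and $z=2^{-j}L^{-d-a}$, and let the rule set every bit of a $j$-cube to 0. Then $J^*=0$. By Lemma 3.2, the first condition of (4.1) holds with $\Delta=hL^d$. For fixed $j$, this $\Delta$ is comparable to $k^{d^2/(d+a)}=k^{d-1+\theta(a)}$, so the other two conditions hold as well.

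It remains to bound $q_{\alpha,n}$. Call stage $j$ large if $5L_j>\alpha n$. Construct $\tilde X$ in the same way as $X$, but omit the cubes of large stages which meet $\Lambda_n$.

For any other stage, the points of $\Gamma_j$ which can affect $\Lambda_{\lfloor(1-\alpha)n\rfloor}$ are at distance at least $\alpha n-2L_j>2L_j$ from those which can affect $\mathbf Z^d\setminus\Lambda_n$. The restrictions of $\tilde X$ to these two regions are therefore independent. By (4.4),
$$q_{\alpha,n}\le3\sum_{j:\,5L_j>\alpha n}z_j(2n+L_j)^d\le C_\alpha\sum_{j:\,5L_j>\alpha n}2^{-j}L_j^{-a}=o(n^{-a}).$$
When $a=1$, summing over $n$ gives $\sum_nq_{\alpha,n}\le5C_\alpha/\alpha<\infty$. Lemma 4.3 completes the proof. $\square$

## 5. Proof of Theorem 2.6.

A cube of zeros can be seen from both sides of a corridor, and this limits the mixing rate of the previous example. We now replace the zeros by parity checks. The checks come from tensor powers of a two-dimensional Reed–Solomon code whose first and last symbols are repeated.

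**LEMMA 5.1.** *Let $T\ge2$ be an integer, let $b=4T^2$, and let $\mathbf F$ be a finite field with at least $b$ elements. For every $m\ge1$ there is a linear space $V_m\subseteq\mathbf F^{\{1,\dots,b^m\}}$ of dimension $2^m$ with the following properties. Here words are extended by zero to $\mathbf Z$.*

(i) *If $y\in V_m$ vanishes on two disjoint intervals of at least $w$ sites each, with fewer than $Tw/2$ sites between them, then either none or all of the support of $y$ lies between them.*

(ii) *A nonzero $y\in V_m$ does not vanish on more than $2b^m/T$ consecutive sites of $\{1,\dots,b^m\}$.*

**PROOF.** Choose nonzero linear forms $f_1,\dots,f_b$ on $\mathbf F^2$ such that the first $T$ are equal, the last $T$ are equal, and no other pair is proportional. Identify $\{1,\dots,b\}^m$ with $\{1,\dots,b^m\}$ in lexicographic order. Let $V_m$ consist of the words
$$y(i_1,\dots,i_m)=(f_{i_1}\otimes\dots\otimes f_{i_m})(\xi),\qquad\xi\in(\mathbf F^2)^{\otimes m}.$$
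The forms span the dual of $\mathbf F^2$, so $\dim V_m=2^m$.

Fix $\xi\ne0$. Let $S_r\subseteq\{1,\dots,b^r\}$ be the set of $(i_1,\dots,i_r)$ for which applying $f_{i_1},\dots,f_{i_r}$ to the first $r$ factors of $\xi$ leaves a nonzero tensor. Then $S_0$ is a single point and $S_m$ is the support of $y$. Two nonproportional forms, applied to the same factor, cannot both annihilate a nonzero tensor. Hence $S_{r+1}$ is obtained by expanding each point of $S_r$ into a block of $b$ sites and deleting from that block one of the following: nothing, the first $T$ sites, the last $T$ sites, or one of the remaining sites.

Call the maximal intervals of $\mathbf Z\setminus S_r$ gaps. We claim that if two distinct gaps are not both infinite, the smaller has $s$ sites, and there are $D$ sites between them, then
$$D-\tfrac12\ge\tfrac T2\big(s+\tfrac12\big).\tag{5.1}$$
For $r=0$ there is nothing to prove. A gap of $S_{r+1}$ is either inherited from a gap of $S_r$, or is a new single site, or is a new gap of at most $2T$ sites at the junction of two blocks. There are three cases.

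- If one of the two gaps is a new single site, then $s=1$ and $D\ge T$, which gives (5.1).
- Otherwise, if one of them is a new junction gap, then $s\le2T$ and $D\ge b-2T$, which again gives (5.1).
- If both are inherited, then the new values $D',s'$ and the old values $D,s$ satisfy $D'\ge bD-2T$ and $s'\le bs+2T$. Since $b\ge4T+1$, we get $D'-\frac12\ge b(D-\frac12)$ and $s'+\frac12\le b(s+\frac12)$.

This proves (5.1).

By (5.1), the two intervals in (i) lie either in the same gap of $S_m$ or in its two infinite gaps. This gives (i). Comparing a finite gap with an infinite one shows that the finite gap has at most $2b^m/T$ sites. An infinite gap contains at most $T(1+b+\dots+b^{m-1})\le b^m/(2T)$ sites of $\{1,\dots,b^m\}$. This gives (ii). $\square$

We now specify stage $j$. Put $L_0=1$, $T=200j$ and $b=4T^2$, and fix $t$ with $2^t\ge b$. Apply Lemma 5.1 to the field with $2^t$ elements. Write each symbol as $t$ bits using a basis over $\mathbf F_2$, and repeat each bit $3L_{j-1}$ times. We call the resulting runs of $3L_{j-1}$ positions *segments*. Set
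$$u=3tL_{j-1},\qquad L=ub^m,\qquad g=L/T,\qquad z=\frac1{L^d\log L}.$$
The free parameter is $m\to\infty$. Note that $g$ is an integer greater than $2u$.

We have obtained a binary linear space $V$ of words of length $L$, of dimension $t2^m$, with the following properties.

(a) If $y\in V$, extended by zero, vanishes on two disjoint intervals of $w\ge4u$ sites with fewer than $Tw/8$ sites between them, then none or all of its support lies between them.

(b) A nonzero $y\in V$ does not vanish on $3g$ consecutive sites of $\{1,\dots,L\}$.

For (a), each interval contains at least $w/(2u)$ whole symbols, and fewer than $Tw/(8u)+2\le Tw/(4u)$ symbols lie between these two runs of symbols. So Lemma 5.1(i) applies. For (b), Lemma 5.1(ii) bounds a run of zeros by $2g+2u<3g$.

Let $\mathcal C$ be the space of functions $y:B_L\to\mathbf F_2$ which belong to $V$ on every line in the first coordinate direction and have period $g$ in each of the other directions. Its dimension is
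$$r=g^{d-1}t2^m\ge cL^{d-1+\sigma},\qquad\sigma=\frac{\log2}{\log b},\tag{5.2}$$
where $c>0$ does not depend on $m$. By (b) and periodicity, a nonzero word of $\mathcal C$ cannot vanish on a subcube of side $3g$. For a $j$-cube $Q$, let $\mathcal C_Q$ be the corresponding translate of $\mathcal C$, with words extended by zero to $\mathbf Z^d$.

We claim that any $3L_j$ consecutive sites in the first direction include a site of $F^j$. This is trivial for $j=0$. For $j\ge1$, the $j$-cubes meet a line in intervals of $L_j$ sites with at least $g_j$ sites between successive intervals. Any $3L_j$ consecutive sites therefore include $g_j\ge3L_{j-1}$ consecutive sites outside the $j$-cubes, and induction applies. In particular,
$$\text{every segment of a $j$-cube contains a site of }F^{j-1}.\tag{5.3}$$

For finitely supported $y$, write $\chi_y(x)=(-1)^{\sum_vy_vx_v}$. The rule at stage $j$ is the following: *in each $j$-cube $Q$, resample the bits on $F^{j-1}\cap Q$ uniformly, subject to $\chi_y=1$ for all $y\in\mathcal C_Q$.*

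By (5.3), restriction to $F^{j-1}\cap Q$ is injective on $\mathcal C_Q$. So, whatever the other bits are, exactly a fraction $2^{-r}$ of the choices satisfy the checks. Given the cubes, the rule therefore multiplies the law of the field by the density
$$2^r\,1\{\chi_y=1\text{ for all }y\in\mathcal C_Q\}=\sum_{y\in\mathcal C_Q}\chi_y.\tag{5.4}$$

**LEMMA 5.2.** *This rule satisfies (4.1) with $\Delta=r\log2$.*

**PROOF.** Here $k$ is comparable to $L(\log L)^{1/d}$. The last two conditions of (4.1) follow from (5.2) and $\psi(k)=k^{o(1)}$.

Let $\nu$ be the law of $X^{j-1}$ on $B_L$, and put $I(x)=-\log\nu(x)$. Let $G$ be the set of configurations satisfying the checks. By (5.4), the law of $X^*$ is $\nu^*=2^r1_G\nu$, so $J^*=I(X^*)-\Delta$. Lemma 3.2 gives $E|J(B_L)-hL^d|=o(\Delta)$. It remains to show that
$$E|I(X^*)-hL^d|=o(\Delta).\tag{5.5}$$

Let $Q_1,\dots,Q_{2^d}$ be the subcubes of side $\lfloor L/2\rfloor-\rho$ in the corners of $B_L$. They are independent under $\nu$ and cover all but $O(L^{d-1})$ sites. Put
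$$\Sigma(x)=-\sum_i\log\nu|_{Q_i}(x_{Q_i}),$$
so that $I\ge\Sigma$.

Each $Q_i$ has the same marginal under $\nu^*$ as under $\nu$. Indeed, by periodicity in the second direction, a nonzero $y\in\mathcal C$ equals 1 on some segment outside $Q_i$. Given the earlier cubes, this segment contains a fair bit independent of all the others. So the term $\chi_y$ in (5.4) contributes nothing to the marginal on $Q_i$. Applying Lemma 3.2 to each $Q_i$, we get $E|\Sigma(X^*)-hL^d|=o(\Delta)$.

Let $\pi$ be obtained from $\nu$ by replacing the bits outside $\bigcup Q_i$ with fresh fair bits. Then $-\log\pi=\Sigma+O(L^{d-1})$. Given the earlier cubes, the bits on $F^{j-1}$ are still fair and independent of the rest, so $\pi(G)=2^{-r}$. Thus $2^r1_G\pi$ is a probability measure. The relative entropy of $\nu^*$ with respect to it is nonnegative, which says that
$$EI(X^*)\le E\Sigma(X^*)+O(L^{d-1}).$$
Since $I\ge\Sigma$, we conclude that $E|I(X^*)-\Sigma(X^*)|=O(L^{d-1})$. This proves (5.5). $\square$

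We next identify the law of the limiting field. Let $\mathcal D$ be the span of the spaces $\mathcal C_Q$ over the cubes of all stages. Then, for finitely supported $y$,
$$E[\chi_y(X)\mid\text{the cubes}]=1\{y\in\mathcal D\}.\tag{5.6}$$

To see this, let $\mathcal D^j$ be the span for stages at most $j$, and assume the formula for $X^{j-1}$ and $\mathcal D^{j-1}$. It is clear for $X^0$ and $\mathcal D^0=\{0\}$. Only the $j$-cubes meeting the support of $y$ affect $\chi_y(X^j)$. By (5.4), the conditional mean of $\chi_y(X^j)$ is the number of $y'$ in the span of their spaces for which $y+y'\in\mathcal D^{j-1}$. Words of $\mathcal D^{j-1}$ vanish on $F^{j-1}$. So (5.3) shows that there is at most one such $y'$, and that there is one exactly when $y\in\mathcal D^j$. Letting $j\to\infty$ gives (5.6). The same proof applies if some cubes are omitted from the construction.

Let $K_j=100ju_j$, where $u_j$ is the value of $u$ at stage $j$. The sequence $K_j$ increases to infinity, and $K_j$ is determined before $L_j$ is chosen. In addition to the requirements of Section 4, we take $L_j$ so large that
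$$L_j\ge K_j,\qquad3^{d+1}p_j\le2^{-j}\min_{n\le K_j}\delta_n.\tag{5.7}$$

**LEMMA 5.3.** *If $\alpha\ge1/j$ and $K_j\le n<K_{j+1}$, then $q_{\alpha,n}\le\delta_n$.*

**PROOF.** Construct $\tilde X$ by omitting the cubes of stages $i>j$ which meet $\Lambda_n$. By (5.7),
$$P(X\ne\tilde X)\le\sum_{i>j}z_i(2n+L_i)^d\le3^d\sum_{i>j}p_i\le\delta_n/3 .$$
Put $w=\lfloor n/(10j)\rfloor$ and $C_s=\Lambda_{n-(10-s)w}$ for $0\le s\le10$. Then
$$\Lambda_{\lfloor(1-\alpha)n\rfloor}\subseteq C_0,\qquad C_{10}=\Lambda_n,\qquad w\ge10u_j,\qquad2n+1\le21jw .$$
By (4.4), it suffices to show that the restrictions of $\tilde X$ to $C_0$ and to the complement of $C_{10}$ are independent.

Call stage $j$ *short* if $L_j\le4n+2$. In that case
$$3g_j\le\frac{126jw}{200j}<w.\tag{5.8}$$
Among the cubes used for $\tilde X$, call a cube *inner* if it is contained in $C_2$. Call it *outer* if it is disjoint from $C_8$, or if it is a $j$-cube and stage $j$ is not short. Inner cubes can only belong to stages below $j$ or to a short stage $j$. These stages have margins less than $w$. By Lemma 4.1, the family of inner cubes is therefore independent of the family of outer cubes.

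Suppose that a finite sum $y=\sum y_Q$, with $0\ne y_Q\in\mathcal C_Q$ and distinct cubes $Q$, vanishes on $C_{10}\setminus C_0$. We claim that
$$\text{each $Q$ in the sum is inner, or is outer and has $y_Q=0$ on $C_8$.}\tag{5.9}$$
This is clear for stages above $j$, whose remaining cubes miss $C_{10}$. We may remove their terms from the sum.

Consider stage $j$. On $F^{j-1}\cap Q$ we have $y=y_Q$. By (5.3), $y_Q$ vanishes on every segment contained in $C_{10}\setminus C_0$, and hence on $C_9\setminus C_1$. There are two cases.

*Case 1: $y_Q(x)\ne0$ for some $x\in C_1$.* Apply (a) to the line through $x$ in the first direction, using the two intervals of $w$ sites adjacent to $C_1$. This is allowed because $2n+1<25jw=Tw/8$. We find that the whole support of $y_Q$ on this line lies in $C_1$. By (b), this support meets both the first and the last $3g_j$ sites of the line in $Q$. Thus $L_j-6g_j\le2n+1$, so stage $j$ is short and (5.8) holds. In the first direction, $Q$ then extends less than $w$ beyond $C_1$.

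In any other coordinate direction $e_i$, the word $y_Q$ is nonzero at all points $x+sg_je_i$ of $Q$, $s\in\mathbf Z$. Steps of length $g_j<w$ cannot jump over $C_9\setminus C_1$, so all these points lie in $C_1$. Hence $Q\subseteq C_2$, and $Q$ is inner.

*Case 2: $y_Q$ vanishes on $C_9$.* If stage $j$ is not short, then $Q$ is outer by definition. If it is short and $Q$ meets $C_8$, then by (5.8) $Q\cap C_9$ contains a cube of side $3g_j$. This is impossible, since $y_Q\ne0$. So $Q$ is again outer.

The sum of the terms from stages below $j$ now vanishes on the annulus $C_9\setminus C_1$. No $(j-1)$-cube of the sum can be contained in this annulus, because by (5.3) its word is nonzero at a site which no other cube of stage at most $j-1$ covers. So none of these cubes meets the annulus obtained by removing $L_{j-1}$ layers from the inside and from the outside. On that smaller annulus, the sum of the terms from stages below $j-1$ vanishes, and we repeat the argument. In all we remove at most $\sum_{i<j}L_i\le2L_{j-1}<w$ layers from each side. Thus no cube of stage below $j$ in the sum meets $C_8\setminus C_2$, and (5.9) follows.

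Finally, let $y'$ be supported in $C_0$ and let $y''$ be finitely supported outside $C_{10}$. By (5.9), $y'+y''$ belongs to the span of all the spaces $\mathcal C_Q$ if and only if $y'$ belongs to the span for the inner cubes and $y''$ belongs to the span for the outer cubes. These two events are independent. By (5.6),
$$E\big[\chi_{y'}(\tilde X)\chi_{y''}(\tilde X)\big]=E\chi_{y'}(\tilde X)\;E\chi_{y''}(\tilde X),$$
where the two factors are identified by taking $y''=0$ and $y'=0$. The characters span all functions of finitely many bits, so the two restrictions of $\tilde X$ are independent. $\square$

**PROOF OF THEOREM 2.6.** By Lemma 5.3, for every $\alpha$ we have $q_{\alpha,n}\le\delta_n$ for all large $n$. We may assume that $\delta_n\le e^{-n}$, so $X$ is QWBE. By Lemmas 5.2 and 4.3, it is ergodic, has positive entropy and has a plateau of width $\psi$. $\square$
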